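\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\hat{\mathcal{R}}}

\title{The Price of Nonzero Means in Testing a Gaussian Cross-Covariance Matrix under Multiplicative Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the sample size needed to find all entries of size at least $r\le 1/2$ in a $p\times q$ cross-covariance matrix, at family-wise error level $\alpha\le1/20$, when each variable is multiplied by an error in $[0,1]$ independent of the data. The data are Gaussian with variances at most one, and the means in the two blocks are at most $a$ and $b$ standard deviations, $1\le a\le b$. The cross moments of the errors are at least $u\le 1/5$ and are known up to a factor $1+\varepsilon$. Up to numerical constants, the minimax sample size is the reciprocal of
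$$
u\left\{\frac{(r-\varepsilon ab)_+^2}{a^2b^2}+\frac{r^2a^2\Phi(-a)}{b^2}\right\}
$$
times a factor between $\log\{\min(p,q)/\alpha\}$ and $\log(pq/\alpha)$. For known moments, we show that the dependence on the means in the threshold of Park, Wang and Lim cannot be improved, and that its dependence on $u$ can be improved to $u^{-1/2}$ and no further. Once $\varepsilon ab$ reaches $r$, the sample size grows like $e^{a^2/2}$, up to polynomial factors. For positive errors with no bound we also find the exact order, and the exponent becomes $(a^2+b^2)/2$.

\vskip0.5cm
\noindent{\bf Keywords:} Cross-covariance matrix; family-wise error rate; minimax lower bound; multiplicative measurement error.
\end{abstract}

\section{Introduction}

Let $\bX\in\mathbb{R}^p$ and $\bY\in\mathbb{R}^q$ have means $\mu_k^X$, $\mu_\ell^Y$ and cross-covariances $\sigma_{k\ell}={\rm Cov}(X_k,Y_\ell)$. We observe $n$ independent copies of the vector with coordinates $\tilde X_k=\delta_k^XX_k$ and $\tilde Y_\ell=\delta_\ell^YY_\ell$. The non-negative errors $(\bdelta^X,\bdelta^Y)$ are independent of $(\bX,\bY)$ but may depend on each other. Write $u_k^X=\E\delta_k^X$, $u_\ell^Y=\E\delta_\ell^Y$ and $u_{k\ell}=\E\delta_k^X\delta_\ell^Y$.

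\citet{Park:2022} extended the sparse Hanson-Wright inequality of \citet{Zhou:2019} to bilinear forms and used it to test the $pq$ hypotheses $\sigma_{k\ell}=0$. Choose units in which the errors and the sub-Gaussian norms of the centered data are at most one, and let $|\mu_k^X|\le a$ and $|\mu_\ell^Y|\le b$ with $a,b\ge1$. Their threshold for family-wise error rate (FWER) $\alpha$ is then
\begin{equation}\label{eq:PWL}
\frac{C\,ab}{\min\{u^J_{\min},(u^M_{\min})^2\}}\sqrt{\frac{\log(pq/\alpha)}{n-1}},
\end{equation}
where $u^J_{\min}$ is the smallest $u_{k\ell}$ and $u^M_{\min}$ is the smallest error mean.

This result pays for the means of the data, requires the exact moments of the errors, and requires a bound on the errors. Each feature could be an artifact of the method. For missing data, the first two disappear when one centers and averages over the available cases \citep{Cai:2016}, and \citet{Park:2022} propose removing the third. In this paper, we prove lower bounds over all procedures which show that none of the three can be removed for free, and we give tests that attain the bounds. Table \ref{tab:rates} summarizes the results.

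\begin{table}[t]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l|c|c|}
\hline
Errors & From (\ref{eq:PWL}), at best & Minimax order\\
\hline
Bounded, moments known & $\dfrac{a^2b^2}{u^2r^2}$ & $\dfrac{a^2b^2}{ur^2}$\\
\hline
Bounded, $\varepsilon\ge r/(ab)$ & not covered & $\dfrac{b^2}{ur^2a^2\Phi(-a)}$\\
\hline
Positive, no bound & not covered & $\dfrac{1}{\Phi(-a)\Phi(-b)\min(1,abr)^2}$\\
\hline
\end{tabular}
\caption{Sample size needed to find entries of size $r\le1/2$ in Gaussian data, for $1\le a\le b$. In the first two rows $u=u^J_{\min}\le1/5$, and $\varepsilon$ is the relative uncertainty in $u_{k\ell}$. A factor $\log(pq/\alpha)$ is omitted. In the second row, our lower bound has $\log\{\min(p,q)/\alpha\}$ in its place.}
\label{tab:rates}
\end{table}

The main example uses errors that are clipped normal variables with the same coefficient of variation as the data. A product does not show which factor carries the correlation, unless one factor takes a value that the other cannot. Here this happens essentially only when the data change sign or lie equally far above their mean. We compute the order of the information in these rare observations, and show that a test based on signs recovers it under every bounded error law.

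Correction by known error moments was used in regression by \citet{Hwang:1986} and \citet{Loh:2012}. The sparse Hanson-Wright inequality has been refined by \citet{He:2024}, \citet{Dai:2025} and \citet{Dai:2026}, whose results concern the tails of a given statistic. Minimax lower bounds are available for covariance estimation with missing data \citep{Lounici:2014,Cai:2016} and for testing a cross-covariance matrix with complete data \citep{Ramdas:2016}. The means play no role in those bounds, and we know of no earlier lower bound that captures their effect under multiplicative errors.

Several ideas we use are old. \citet{Pearson:1897} observed that shared multiplicative factors create spurious correlation. Moving a component between signal and noise is the usual way to show that an additive error model is not identified \citep{Reiersol:1950}; see \citet{Sajadi:2026} for recent covariance tests under uncertain additive errors. In our Gaussian model the hypotheses remain testable, but only through the tails. Gaussian tails play a similar role for data missing not at random in \citet{Verchand:2026}.

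Section 2 states the main theorem and the example behind it. Section 3 treats the three rows of Table \ref{tab:rates} and constructs the tests, and Section 4 lists what remains open. The lower bounds are proved in the Appendix.

\section{Main result}

We write $c,C$ for positive numerical constants whose values may change, and $\asymp$ for equality up to such constants. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_t$ is the standard bivariate normal density with correlation $t$. We use the identity of \citet{Plackett:1954} and the Mills ratio bounds,
\begin{equation}\label{eq:basic}
\partial_t\phi_t=\partial_1\partial_2\phi_t,\qquad
\frac{1+m}{2}\le\frac{\phi(m)}{\Phi(-m)}\le 1+m\quad(m\ge0).
\end{equation}
For finite measures, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We write $[z]_m$ for the point of $[-m,m]$ nearest to $z$. Throughout, $1\le a\le b$, $0<\alpha\le1/20$, and
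$$
L=\log(pq/\alpha),\qquad L_\wedge=\log\{\min(p,q)/\alpha\}.
$$

\begin{assumption}\label{as:data}
$(\bX,\bY)$ is Gaussian, each coordinate has variance in $(0,1]$, and $|\mu_k^X|\le a\,{\rm sd}(X_k)$ and $|\mu_\ell^Y|\le b\,{\rm sd}(Y_\ell)$ for all $k,\ell$. Its law is otherwise unknown.
\end{assumption}

\begin{assumption}\label{as:error}
$(\bdelta^X,\bdelta^Y)$ takes values in $[0,1]^{p+q}$ and is independent of $(\bX,\bY)$. We are given the means $u_k^X,u_\ell^Y$ and numbers $u^0_{k\ell}\ge u>0$ such that $u^0_{k\ell}\le u_{k\ell}\le(1+\varepsilon)u^0_{k\ell}$.
\end{assumption}

\noindent
The case $\varepsilon=0$ is the error model of \citet{Park:2022}, with each error divided by its bound. A procedure returns a set $\cR$ of rejected pairs. We call it \emph{$r$-accurate} if, in every model under consideration,
$$
\PP\Big[\{(k,\ell):|\sigma_{k\ell}|\ge r\}\subset\cR\subset\{(k,\ell):\sigma_{k\ell}\neq0\}\Big]\ge1-\alpha.
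$$
Such a procedure controls the FWER. An estimator whose largest error is below $r/2$ with probability $1-\alpha$ gives an $r$-accurate procedure by thresholding. Let $n^*$ be the smallest $n$ for which an $r$-accurate procedure exists under Assumptions \ref{as:data} and \ref{as:error}. The procedure may use $a,b,u,\varepsilon,r,\alpha$ and the given numbers.

\begin{theorem}\label{thm:main}
Let $0<r\le1/2$, $0<u\le1/5$ and $\varepsilon\ge0$, and define
$$
\cI=u\left\{\frac{(r-\varepsilon ab)_+^2}{a^2b^2}+\frac{r^2a^2\Phi(-a)}{b^2}\right\}.
$$
Then $cL_\wedge/\cI\le n^*\le CL/\cI$. If $r\ge2\varepsilon ab$, the lower bound holds with $L$ in place of $L_\wedge$. The lower bounds hold even if the marginal law of every variable and every error is known.
\end{theorem}

\noindent
The two bounds match for all $\varepsilon$ whenever $\log p\asymp\log q$, including $p=q=1$. When $a=b$, the sample size per logarithmic factor is of order
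$$
\frac{a^4}{ur^2}\quad\text{if }r\ge2\varepsilon a^2,
\qquad\qquad
\frac{a\,e^{a^2/2}}{ur^2}\quad\text{if }r\le\varepsilon a^2.
$$
Some upper bound on $u$ is needed, because $u=1$ means that there are no errors.

The lower bound comes from a two-dimensional example. Put $m_1=a$ and $m_2=b$. Let $(Z_1,Z_2)\sim\phi_s$, $(W_1,W_2)\sim\phi_t$, $V_1$ and $V_2$ be independent, where $\log V_i$ has density
\begin{equation}\label{eq:f}
f(v)\propto v^2(v+0.1)^2,\qquad -0.1\le v\le0.
\end{equation}
All we need from $f$ is that $0.9\le V_i\le1$ and that the Fisher information $I_f=\int f'^2/f$ is finite. The data are $m_i+Z_i$ and the errors are
$$
\gamma_i=V_i\,\frac{m_i+[W_i]_{m_i}}{2m_i}\in[0,1].
$$
Let $P_{s,t}$ be the law of the observation $(\gamma_1(m_1+Z_1),\gamma_2(m_2+Z_2))$. Its marginals do not depend on $(s,t)$. For $t\ge0$, (\ref{eq:basic}) gives $\E[W_1]_a[W_2]_b=\int_0^t\PP_\tau(|W_1|<a,|W_2|<b)\,d\tau\in[0,t]$, where the subscript $\tau$ denotes the correlation. Hence
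\begin{equation}\label{eq:moments}
\E\gamma_i=\frac{\E V_1}{2},\qquad
1\le\frac{\E\gamma_1\gamma_2}{\E\gamma_1\,\E\gamma_2}\le1+\frac{t}{ab}.
\end{equation}
We pass from the alternative $P_{r,0}$ to the null $P_{0,t}$, $t=\min(r,\varepsilon ab)$, in two moves. The first lowers the correlation of the data to $t$, and the second hands it to the errors. They account for the two terms of $\cI$.

\begin{lemma}\label{lem:lower}
For $0\le t\le s\le1/2$, we have $H^2(P_{s,0},P_{t,0})\le C(s-t)^2/(a^2b^2)$.
\end{lemma}

\begin{lemma}\label{lem:swap}
For $0\le t\le1/2$, we have $H^2(P_{t,0},P_{0,t})\le Ct^2a^2\Phi(-a)/b^2$.
\end{lemma}

\noindent
The exponential scale in Lemma \ref{lem:swap} is easy to see. When $|Z_i|,|W_i|\le m_i$ for $i=1,2$, the observation is symmetric in $Z$ and $W$. So the total variation distance between $P_{t,0}$ and $P_{0,t}$ is at most $8\Phi(-a)$. For instance, take $p=q=1$, $a=b=10$, and a cross moment known to within $0.5\%$. With $10^{21}$ observations, every test of correlation $0$ against correlation $1/2$ still has worst-case error probabilities that sum to at least $0.9$. The work in the lemma is to gain the further factor $t^2a^2/b^2$, which makes the bound sharp.

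Both lemmas are proved in Appendix \ref{app:lemmas}, and Theorem \ref{thm:main} in Appendix \ref{app:main}.

\section{Application to three models of measurement error}

\subsection{Known moment case}\label{sec:known}

In this subsection the data need not be Gaussian. With $\|U\|_{\psi_2}=\sup_{j\ge1}j^{-1/2}(\E|U|^j)^{1/j}$, we assume only that
\begin{equation}\label{eq:subg}
\|X_k-\mu_k^X\|_{\psi_2}\le1,\quad\|Y_\ell-\mu_\ell^Y\|_{\psi_2}\le1,\quad|\mu_k^X|\le a,\quad|\mu_\ell^Y|\le b,
\end{equation}
which follows from Assumption \ref{as:data}. The estimator of \citet{Park:2022} is
$$
\check s_{k\ell}=\frac{\sum_i\tilde X_{ik}\tilde Y_{i\ell}}{nu_{k\ell}}-\frac{\sum_{i\ne j}\tilde X_{ik}\tilde Y_{j\ell}}{n(n-1)u_k^Xu_\ell^Y}.
$$

\begin{theorem}\label{thm:known}
Consider the models that satisfy (\ref{eq:subg}) and Assumption \ref{as:error} with $\varepsilon=0$, and put $\eta=\sqrt{L/(nu)}$.
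\begin{enumerate}
\item[(i)] If $\eta\le1$, then $\PP[\max_{k,\ell}|\check s_{k\ell}-\sigma_{k\ell}|>Cab\eta]\le\alpha$ in every such model.
\item[(ii)] If $u\le1/5$, then every estimator $\hat\sigma$ satisfies $\PP[\max_{k,\ell}|\hat\sigma_{k\ell}-\sigma_{k\ell}|\ge c\min(1,ab\eta)]>\alpha$ in some such model with Gaussian data and i.i.d.\ errors of known law.
\end{enumerate}
\end{theorem}

\noindent
Thus $\check s_{k\ell}$ has the optimal rate when $ab\eta\le1$, but the threshold (\ref{eq:PWL}) is too large by a factor of order at least $u^{-1/2}$.

We prove (i) here, allowing $\varepsilon\le1$ for later use. Define
$$
\hat M_{k\ell}=\frac{\sum_i\tilde X_{ik}\tilde Y_{i\ell}}{nu^0_{k\ell}},\qquad
\hat\mu_k^X=\frac{\sum_i\tilde X_{ik}}{nu_k^X},\qquad
\hat\mu_\ell^Y=\frac{\sum_i\tilde Y_{i\ell}}{nu_\ell^Y},\qquad
\vartheta_{k\ell}=\frac{u_{k\ell}}{u^0_{k\ell}}.
$$
We use Bernstein's inequality in the following form \citep[Theorem 2.10]{BLM:2013}. If $\E|U|^j\le w\,j!\,M^j$ for all integers $j\ge2$, then the average of $n$ copies of $U$ is within $2M\sqrt{wx/n}+Mx/n$ of $\E U$ with probability at least $1-2e^{-x}$. Since the errors lie in $[0,1]$,
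$$
\E|\tilde X_k\tilde Y_\ell|^j\le u_{k\ell}\,j!\,(Cab)^j,\qquad
\E|\tilde X_k|^j\le u_k^X\,j!\,(Ca)^j,\qquad
\E|\tilde Y_\ell|^j\le u_\ell^Y\,j!\,(Cb)^j,
$$
and $u_k^X,u_\ell^Y\ge u_{k\ell}\ge u$. Take $x=\log(6pq/\alpha)\le2L$. If $\eta\le1$, then with probability at least $1-\alpha$, for all $k,\ell$,
\begin{equation}\label{eq:bern}
\big|\hat M_{k\ell}-\vartheta_{k\ell}(\sigma_{k\ell}+\mu_k^X\mu_\ell^Y)\big|\le Cab\eta,\qquad
\big|\hat\mu_k^X\hat\mu_\ell^Y-\mu_k^X\mu_\ell^Y\big|\le Cab\eta.
\end{equation}
When $\varepsilon=0$,
$$
\check s_{k\ell}=\hat M_{k\ell}-\hat\mu_k^X\hat\mu_\ell^Y+\frac1{n-1}\left(\frac{u_{k\ell}}{u_k^Xu_\ell^Y}\hat M_{k\ell}-\hat\mu_k^X\hat\mu_\ell^Y\right).
$$
On the event (\ref{eq:bern}), the last term has size at most $Cab/(nu)\le Cab\eta$. This proves (i).

For $0\le\varepsilon\le1$, consider
$$
T_{k\ell}=\min_{1\le\vartheta\le1+\varepsilon}\big|\hat M_{k\ell}-\vartheta\hat\mu_k^X\hat\mu_\ell^Y\big|.
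$$
On the event (\ref{eq:bern}), for a numerical constant $C_1\ge1$, we have $T_{k\ell}\le C_1ab\eta$ if $\sigma_{k\ell}=0$, and $T_{k\ell}\ge|\sigma_{k\ell}|-\varepsilon ab-C_1ab\eta$ in general. The \emph{moment test} rejects when $T_{k\ell}>C_1ab\eta$. For $r\le1/2$, it is $r$-accurate if
\begin{equation}\label{eq:n1}
r>\varepsilon ab\quad\text{and}\quad n>\frac{4C_1^2\,a^2b^2L}{u(r-\varepsilon ab)^2}.
\end{equation}
Note that (\ref{eq:n1}) implies $\varepsilon\le1$ and $\eta\le1$.

Part (ii) rests on the next lemma, which applies to every smooth error law.

\begin{lemma}\label{lem:chi}
Let $\log V_1,\log V_2$ be i.i.d.\ with an absolutely continuous density $f$ such that $I_f<\infty$, and independent of $(Z_1,Z_2)\sim\phi_r$. Let $Q_r$ be the law of $(V_1(a+Z_1),V_2(b+Z_2))$. For $0\le r\le1/2$,
$$
\chi^2(Q_r\,\|\,Q_0)\le\frac{C(1+I_f)^2r^2}{a^2b^2}.
$$
\end{lemma}

\noindent
Together with Lemma \ref{lem:fano} in the Appendix, it shows that $n\ge c(1+I_f)^{-2}a^2b^2L/r^2$ is necessary for i.i.d.\ errors of any such known law. This covers the normal law truncated to $(0,\infty)$, which \citet{Park:2022} suggest as the next case to study.

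\subsection{Unknown moment case}\label{sec:unknown}

We return to Assumption \ref{as:data} and construct a test that uses no error moments. It compares $\tilde Y_\ell$ between the samples with $\tilde X_k>0$ and those with $\tilde X_k<0$, in the manner of the biserial correlation \citep{Pearson:1909}.

Fix $g:\mathbb{R}\to[0,1]$ and a pair $(k,\ell)$. Let $N_\pm$ be the number of samples with $\pm\tilde X_{ik}>0$, and let $\hat\theta_\pm$ be the average of $g(\tilde Y_{i\ell})$ over them. Put $x=\log(10pq/\alpha)\le2L$. The \emph{sign test} rejects $(k,\ell)$ if $N=\min(N_+,N_-)>0$ and
$$
\big|\hat\theta_+^{1/2}-\hat\theta_-^{1/2}\big|>2\sqrt{x/N}
$$
holds for $g$ or for its reflection $y\mapsto g(-y)$. To describe its power, let
$$
\theta_\pm=\E[g(\tilde Y_\ell)\mid\pm\tilde X_k>0],\qquad
\lambda=\min_\pm\PP(\pm\tilde X_k>0),\qquad
\cK_{k\ell}=\lambda\max\big(\theta_+^{1/2}-\theta_-^{1/2}\big)^2,
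$$
where the maximum is over $g$ and its reflection.

\begin{lemma}\label{lem:sign}
Let Assumption \ref{as:data} hold, and let the errors be non-negative, independent of the data, and satisfy $\PP(\delta_k^X>0)>0$ for all $k$. With probability at least $1-\alpha$, the sign test rejects no pair with $\sigma_{k\ell}=0$ and rejects every pair with $n\cK_{k\ell}>64L$.
\end{lemma}

\begin{proof}
Theorem 1 of \citet{Hoeffding:1963} states that an average of $N'$ i.i.d.\ variables in $[0,1]$ with mean $\theta$ falls beyond $y$ with probability at most $e^{-N'{\rm kl}(y,\theta)}$. Here ${\rm kl}$ is the Bernoulli Kullback-Leibler divergence, and ${\rm kl}(y,\theta)\ge(\sqrt y-\sqrt\theta)^2$. So, given the signs of the $\tilde X_{ik}$, each of the four inequalities $|\hat\theta_\pm^{1/2}-\theta_\pm^{1/2}|\le\sqrt{x/N_\pm}$ fails with probability at most $2e^{-x}$. Suppose that they hold.

If $\sigma_{k\ell}=0$, then $X_k$ is independent of $(Y_\ell,\delta_k^X,\delta_\ell^Y)$. Thus $\theta_+=\theta_-$ and the pair is not rejected. If $n\cK_{k\ell}>32x$, then $n\lambda>32x$, and Chernoff's bound gives $N\ge n\lambda/2$ except with probability $2e^{-x}$. In that case $|\theta_+^{1/2}-\theta_-^{1/2}|>4\sqrt{x/N}$ for one of the two functions, and the pair is rejected. The failure probabilities sum to at most $10pq\,e^{-x}=\alpha$.
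\end{proof}

Now suppose that the errors lie in $[0,1]$ with $u_{k\ell}\ge u$, and take $g(y)=\min\{y_+/(4b),1\}$. Let $|\sigma_{k\ell}|\ge r$. Write $X_k=\sigma_1(m+Z_1)$ and $Y_\ell=\mu_\ell^Y+\sigma_2Z_2$, where $Z_1,Z_2$ are standard normal with correlation $\rho$. Then $|m|\le a$ and $|\rho|\sigma_2\ge r$. Put $\beta=\PP(\delta_k^X>0)$ and $w=\E[\delta_\ell^Y\mid\delta_k^X>0]$, so that $\beta w\ge u$ and $\lambda=\beta\Phi(-|m|)$. By (\ref{eq:basic}),
$$
\E\big[|Y_\ell|\mid\pm X_k>0\big]\le b+1+\E\big[|Z_1|\mid\pm X_k>0\big]\le b+a+2\le4b,
$$
and hence $\theta_\pm\le w$ for both functions. For fixed $d\in[0,1]$, (\ref{eq:basic}) and integration by parts give
$$
{\rm Cov}\big(1_{\{X_k>0\}},[dY_\ell]_{4b}\big)=d\sigma_2\,\phi(m)\int_0^\rho\PP_\tau\big(|dY_\ell|<4b\mid Z_1=-m\big)\,d\tau.
$$
Given $Z_1=-m$, the mean of $Y_\ell$ lies in $[-2b,2b]$ and its variance is at most one. So the integrand is at least $3/4$. We average over $d=\delta_\ell^Y$ given $\delta_k^X>0$, divide by $\Phi(m)\Phi(-m)$, and use $g(y)-g(-y)=[y]_{4b}/(4b)$. For one of the two functions, this gives
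$$
|\theta_+-\theta_-|\ge\frac{3wr}{32b}\,\frac{\phi(m)}{\Phi(-|m|)}.
$$
Define $J(m)=\phi(m)^2/\Phi(-|m|)$. By (\ref{eq:basic}), $J(m)\asymp(1+|m|)\phi(m)$, and therefore
\begin{equation}\label{eq:J}
J(m)\ge c\,a^2\Phi(-a)\qquad\text{for }|m|\le a.
\end{equation}
Since $(\theta_+^{1/2}-\theta_-^{1/2})^2\ge(\theta_+-\theta_-)^2/(4w)$, we obtain $\cK_{k\ell}\ge c\beta wr^2J(m)/b^2$. By Lemma \ref{lem:sign} and (\ref{eq:J}), the sign test is $r$-accurate, for every $\varepsilon$, if
\begin{equation}\label{eq:n2}
n\ge\frac{C\,b^2L}{ur^2a^2\Phi(-a)}.
\end{equation}

This step cannot be extended to all sub-Gaussian data. In the example of Section 2, replace the two normal pairs by pairs of symmetric random signs with the same correlations. Then (\ref{eq:moments}) and (\ref{eq:subg}) hold, clipping never occurs, and $P_{r,0}=P_{0,r}$. So under (\ref{eq:subg}) alone, no sample size is enough when $r\le\min(1/2,\varepsilon ab)$ and $u\le1/5$.

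\subsection{Unbounded error case}

Finally, we drop the bound on the errors. Then the worst case leaves only the signs of the data, as in the tetrachoric correlation \citep{Pearson:1900}, even if all moments of the errors are known.

\begin{theorem}\label{thm:unbounded}
Let Assumption \ref{as:data} hold, let the errors be positive and independent of the data, and let $0<r\le1/2$. Put $\cI_\infty=\Phi(-a)\Phi(-b)\min(1,abr)^2$.
\begin{enumerate}
\item[(i)] If $n\ge CL/\cI_\infty$, the sign test with $g(y)=1_{\{y>0\}}$ is $r$-accurate.
\item[(ii)] If $n\le cL/\cI_\infty$, there is a law of i.i.d.\ errors with mean one under which no procedure is $r$-accurate, even if this law is known.
\end{enumerate}
\end{theorem}

\noindent
The proof is in Appendix \ref{app:unbounded}. For $a=b\to\infty$ with the other parameters fixed, the sample size is $e^{(1+o(1))a^2}$ here, against $e^{(1/2+o(1))a^2}$ in (\ref{eq:n2}). When the cross moments are uncertain, the boundedness condition therefore halves the exponent.

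\section{Discussion}

Missing data are formally a special case of multiplicative errors, but they are a misleading guide to the role of the means. A binary error can be read from the observation. A smooth error cannot, and it costs a factor $a^2b^2$ in sample size. To avoid an exponential cost, the cross moments of the errors must be known to relative precision of order $r/(ab)$. This is a demanding requirement for measurements whose means are large compared with their spread.

Two questions remain. When $r<2\varepsilon ab$ and $\log p$ and $\log q$ have different orders, the logarithms in Theorem \ref{thm:main} need not match. Also, our lower bounds for bounded errors assume $u\le1/5$, and we have not described how the price of the means vanishes as $u\to1$.

\newpage
\appendix
\section*{Appendix}

\section{Proofs of Lemmas \ref{lem:lower}, \ref{lem:swap} and \ref{lem:chi}}\label{app:lemmas}

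\subsection{A bound on the Fisher information}

\subsubsection*{Step 1. Moving a derivative onto the smooth factor}

We use a localized, multiplicative form of the device behind the inequality of \citet{Stam:1959}. Let $\log V$ have an absolutely continuous density $f$ with $I_f<\infty$, and put $S=(f'/f)(\log V)$, so that $\E S^2=I_f$. For $m\ge1$, choose a smooth $\omega:\mathbb{R}\to[0,1]$ that equals one on $|z|\le0.9m$, vanishes on $|z|\ge0.95m$, and satisfies $|\omega'|\le C/m$. For a smooth, rapidly decreasing function $\zeta$, define
$$
(D\zeta)(z)=\frac{S\,\omega(z)}{m+z}\,\zeta(z)+\{(1-\omega)\zeta\}'(z).
$$
Let $F$ be bounded and measurable, and let $\psi$ be measurable with $\psi(z)=m+z$ for $|z|<m$. Then
\begin{equation}\label{eq:parts}
\E\int F(V\psi(z))\,\zeta'(z)\,dz=\E\int F(V\psi(z))\,(D\zeta)(z)\,dz.
\end{equation}
Indeed, on $|z|<m$ the function $z\mapsto\E F(V\psi(z))=\int F(e^y)f(y-\log(m+z))\,dy$ has derivative $-\E[SF(V\psi(z))]/(m+z)$. Write $\zeta'=(\omega\zeta)'+\{(1-\omega)\zeta\}'$ and integrate the first term by parts.

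\subsubsection*{Step 2. The score along a path}

We now take the example of Section 2. Let
$$
E_i=\{\max(|Z_i|,|W_i|)>m_i\},\qquad E_A=\bigcap_{i\in A}E_i\quad\text{for }A\subset\{1,2\},
$$
where $E_\emptyset$ is the whole space. Let $P^A_{s,t}(\cdot)$ be the probability that $E_A$ occurs and the observation lies in a given set. We treat the two paths $\Pi_\tau=P^A_{\tau,0}$ and $\Pi_\tau=P^A_{0,\tau}$, $0\le\tau\le1/2$, together. Let $G$ be the pair, $Z$ or $W$, whose correlation is $\tau$. Given the other pair, the $i$-th observation is a function of $V_i\psi_i(G_i)$, where $\psi_i(z)=m_i+z$ for $|z|<m_i$.

Let $F$ be a bounded function of the observation. By (\ref{eq:basic}), differentiating $\int F\,d\Pi_\tau$ replaces the density $\phi_\tau$ of $G$ by $\partial_1\partial_2\phi_\tau$. If $i\notin A$, the event $E_A$ does not involve $(G_i,V_i)$. So (\ref{eq:parts}) lets us replace $\partial_i$ by $D_i$, the operator $D$ in the $i$-th variable, built from $m_i$ and $S_i=(f'/f)(\log V_i)$. Therefore
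\begin{equation}\label{eq:score}
\frac{d}{d\tau}\int F\,d\Pi_\tau=\E_\tau[F\,1_{E_A}\,\Xi],\qquad
\Xi=\frac{\mathcal{D}_1\mathcal{D}_2\phi_\tau}{\phi_\tau}(G),
\end{equation}
where $\mathcal{D}_i=\partial_i$ for $i\in A$ and $\mathcal{D}_i=D_i$ otherwise.

Put $\Gamma=1+|G_1|+|G_2|$ and $O_i=\{|G_i|>0.9m_i\}$. For $\tau\le1/2$, we have $|\partial_i\phi_\tau|\le C\Gamma\phi_\tau$ and $|\partial_1\partial_2\phi_\tau|\le C\Gamma^2\phi_\tau$ at the point $G$. Hence
\begin{equation}\label{eq:xi}
|\Xi|\le C\xi_1\xi_2,\qquad
\xi_i=\begin{cases}\Gamma,&i\in A,\\ |S_i|/m_i+\Gamma1_{O_i},&i\notin A.\end{cases}
\end{equation}

\subsubsection*{Step 3. Integrating along the path}

The density $q_\tau$ of $\Pi_\tau$ with respect to $P_{0,0}$ is the conditional expectation of $1_{E_A}\phi_\tau(G)/\phi_0(G)$ given the observation, computed at $\tau=0$. By dominated convergence, at almost every point it is continuously differentiable in $\tau$, and it is either always positive or identically zero. By (\ref{eq:score}), (\ref{eq:xi}) and the Cauchy-Schwarz inequality, for all bounded $F$,
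$$
\Big(\int F\dot q_\tau\,dP_{0,0}\Big)^2\le C\kappa_A\int F^2q_\tau\,dP_{0,0},\qquad
\kappa_A=\sup_{0\le\tau\le1/2}\E_\tau[1_{E_A}\xi_1^2\xi_2^2].
$$
By duality, $\int(\dot q_\tau^2/q_\tau)\,dP_{0,0}\le C\kappa_A$. Integrating $\partial_\tau\sqrt{q_\tau}=\dot q_\tau/(2\sqrt{q_\tau})$ in $L^2(P_{0,0})$ gives
\begin{equation}\label{eq:path}
H^2(\Pi_s,\Pi_t)\le C\kappa_A(s-t)^2,\qquad 0\le t\le s\le1/2.
\end{equation}

\subsection{Proof of Lemma \ref{lem:lower}}

Take $A=\emptyset$. Since $1_{O_i}\le C\Gamma/m_i$, we have $\xi_i\le C(|S_i|+\Gamma^2)/m_i$. The variables $S_1,S_2,\Gamma$ are independent, $\E S_i^2\le C$, and $\E_\tau\Gamma^8\le C$. Thus $\kappa_\emptyset\le C/(a^2b^2)$, and (\ref{eq:path}) gives the lemma. \qed

\subsection{Proof of Lemma \ref{lem:swap}}

Put $\Lambda=a^2\Phi(-a)/b^2$.

\subsubsection*{Step 1. Exact cancellation on the central event}

Outside $E_1\cup E_2$, the $i$-th observation is $V_i(m_i+Z_i)(m_i+W_i)/(2m_i)$. Exchanging $Z$ and $W$ preserves this event and this observation, and it turns the parameters $(t,0)$ into $(0,t)$. So this event contributes equally to $P_{t,0}$ and $P_{0,t}$. By inclusion-exclusion,
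$$
P_{t,0}-P_{0,t}=\sum_{A\ne\emptyset}(-1)^{|A|+1}\big(P^A_{t,0}-P^A_{0,t}\big).
$$
Let $\Delta(P,Q)=\int(dP-dQ)^2/(dP+dQ)$, which satisfies $H^2\le\Delta\le2H^2$. Since $P^A_{s,t}\le P_{s,t}$ as measures,
$$
H^2(P_{t,0},P_{0,t})\le3\sum_{A\ne\emptyset}\Delta\big(P^A_{t,0},P^A_{0,t}\big)\le6\sum_{A\ne\emptyset}H^2\big(P^A_{t,0},P^A_{0,t}\big).
$$
We use the triangle inequality through $P^A_{0,0}$ and apply (\ref{eq:path}) to both paths. It remains to show that $\kappa_A\le C\Lambda$ for $A\ne\emptyset$.

\subsubsection*{Step 2. One extreme coordinate}

We have $\E_\tau[\Gamma^2\mid Z_i,W_i]\le C(1+G_i^2)$, and so $\E_\tau[\Gamma^21_{E_i}]\le Cm_i^2\Phi(-m_i)$. Also $b^4\Phi(-b)\le Ca^4\Phi(-a)$, because $1\le a\le b$. Therefore
\begin{equation}\label{eq:one}
b^{-2}\,\E_\tau[\Gamma^21_{E_1}]+a^{-2}\,\E_\tau[\Gamma^21_{E_2}]\le C\Lambda.
\end{equation}

\subsubsection*{Step 3. Two extreme coordinates}

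Let $B=(E_1\cap O_2)\cup(O_1\cap E_2)\cup(E_1\cap E_2)$. On $B$, there are $N_i\in\{Z_i,W_i\}$, $i=1,2$, with $|N_1|+|N_2|>a+0.9b$. Each of the variables $\pm N_1\pm N_2$ is centered normal with variance at most $3$. Since $a\le b$, we have $(a+0.9b)^2\ge3a^2+0.6b^2$. Hence $\PP_\tau(B)\le Ce^{-a^2/2-b^2/10}$. By H\"older's inequality and (\ref{eq:basic}),
\begin{equation}\label{eq:two}
\E_\tau[\Gamma^41_B]\le C\,\PP_\tau(B)^{9/10}\le Ce^{-a^2/2-b^2/25}\le C\Lambda.
\end{equation}

\subsubsection*{Step 4. Conclusion}

Integrate out $S_1$ and $S_2$ in the definition of $\kappa_A$. For each $A\ne\emptyset$, the quantity $\E_\tau[1_{E_A}\xi_1^2\xi_2^2]$ is then at most a constant times the sum of the left sides of (\ref{eq:one}) and (\ref{eq:two}). Thus $\kappa_A\le C\Lambda$. \qed

\subsection{Proof of Lemma \ref{lem:chi}}

Let $h_j$ be the orthonormal Hermite polynomials, and let $e_{ij}=\E[h_j(Z_i)\mid V_i(m_i+Z_i)]$. For $j\ge1$, apply (\ref{eq:parts}) with $m=m_i$ and $\zeta=-h_{j-1}\phi/\sqrt j$, for which $\zeta'=h_j\phi$. It shows that $e_{ij}$ is also the conditional expectation of
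$$
\frac{D\zeta}{\phi}(Z_i)=\left\{\omega'(Z_i)-\frac{S_i\,\omega(Z_i)}{m_i+Z_i}\right\}\frac{h_{j-1}(Z_i)}{\sqrt j}+\{1-\omega(Z_i)\}h_j(Z_i).
$$
We have $1-\omega(z)\le C|z|/m_i$ and $\E Z_i^2h_j(Z_i)^2=2j+1$. Therefore $\|e_{ij}\|_2\le C\sqrt{j(1+I_f)}/m_i$. Mehler's formula $\phi_r/\phi_0=\sum_{j\ge0}r^jh_j\otimes h_j$ converges in $L^2(\phi_0)$, and the two coordinates are independent under $Q_0$. Hence
$$
\left\|\frac{dQ_r}{dQ_0}-1\right\|_{L^2(Q_0)}\le\sum_{j\ge1}r^j\|e_{1j}\|_2\|e_{2j}\|_2\le\frac{C(1+I_f)}{ab}\sum_{j\ge1}jr^j\le\frac{C(1+I_f)\,r}{ab}.
$$
Squaring gives the lemma. \qed

\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:known}(ii)}\label{app:main}

\subsection{Upper bound}

One of the two terms of $\cI$ is at least $\cI/2$. So $n\ge CL/\cI$ implies (\ref{eq:n1}) or (\ref{eq:n2}), and we use the corresponding test. Since $L/\cI\ge1$, rounding to an integer only changes $C$.

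\subsection{Lower bound for general $\varepsilon$}

Let $d=\min(p,q)$ and $t=\min(r,\varepsilon ab)$. For each $j\le d$, toss a fair coin. According to the result, generate $(X_j,Y_j)$ and its errors in all $n$ samples from the example of Section 2, with parameters $(r,0)$ or $(0,t)$. Make the $d$ pairs independent. Give each remaining coordinate the marginal structure of its block, independently of everything else.

Multiply each error by an independent Bernoulli variable with mean $2\sqrt u/\E V_1$. This mean is at most one because $u\le1/5$ and $\E V_1\ge0.9$. By (\ref{eq:moments}), Assumptions \ref{as:data} and \ref{as:error} hold for every outcome of the coins, with $u_k^X=u_\ell^Y=\sqrt u$ and $u^0_{k\ell}=u$. No marginal law depends on the coins.

Let $h$ be the Hellinger distance between the two possible laws of one observation of one pair. Given the two Bernoulli variables, these laws agree unless both equal one. By convexity and Lemmas \ref{lem:lower} and \ref{lem:swap},
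$$
h^2\le5u\,H^2(P_{r,0},P_{0,t})\le C\cI.
$$
The affinity $1-h^2/2$ is at least that of the two laws of $(Z,W)$, which is bounded below by a numerical constant because $r,t\le1/2$. Hence $1-h^2/2\ge e^{-Ch^2}$. We use Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ \citep[Lemma 2.3]{Tsybakov:2009}. It shows that the Bayes error $e_n$ for guessing one coin from $n$ samples satisfies
$$
e_n\ge\tfrac14(1-h^2/2)^{2n}\ge\tfrac14e^{-Cn\cI}.
$$
The posterior law of the coins is a product, so the best probability of guessing all of them is $(1-e_n)^d$. An $r$-accurate procedure guesses all of them with probability at least $1-\alpha$. Thus $de_n\le-\log(1-\alpha)\le2\alpha$, and
$$
Cn\cI\ge L_\wedge-\log8\ge0.3L_\wedge,
$$
where we used $\alpha\le1/20$.

\subsection{Lower bound with the full logarithm}

We use a standard variant of Fano's argument.

\begin{lemma}\label{lem:fano}
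Let $\Pi_0$ and $\Pi_{k\ell}$, $k\le p$, $\ell\le q$, be laws with ${\rm KL}(\Pi_{k\ell}\,\|\,\Pi_0)\le\kappa$. Suppose that a procedure based on $n$ independent observations returns $\emptyset$ under $\Pi_0$ and $\{(k,\ell)\}$ under $\Pi_{k\ell}$, each with probability at least $1-2\alpha$. Then $n\kappa\ge L/3$.
\end{lemma}

\begin{proof}
The events $\{\cR=\{(k,\ell)\}\}$ are disjoint, so one of them has probability at most $2\alpha/(pq)$ under $\Pi_0$. Its probability under $\Pi_{k\ell}$ is at least $0.9$. By data processing and the inequality ${\rm kl}(y,\theta)\ge y\log(1/\theta)-\log2$,
$$
n\kappa\ge0.9(L-\log2)-\log2\ge L/3,
$$
since $L\ge\log20$.
\end{proof}

Let the errors be i.i.d.\ copies of the product of $V_1$ from (\ref{eq:f}) and an independent Bernoulli variable with mean $\sqrt u/\E V_1$. Then $u_{k\ell}=u$. Under $\Pi_0$, let all $X_k\sim N(a,1)$ and $Y_\ell\sim N(b,1)$ be independent. Under $\Pi_{k\ell}$, change only the correlation of $X_k$ and $Y_\ell$, to $r$. We condition on the Bernoulli variables and use ${\rm KL}\le\chi^2$. Lemma \ref{lem:chi} then gives
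$$
{\rm KL}(\Pi_{k\ell}\,\|\,\Pi_0)\le\frac{Cur^2}{a^2b^2}.
$$
By Lemma \ref{lem:fano}, an $r$-accurate procedure for these models requires
\begin{equation}\label{eq:full}
n\ge\frac{c_0\,a^2b^2L}{ur^2}
\end{equation}
for a numerical constant $c_0>0$. If $r\ge2\varepsilon ab$, then $\cI\ge ur^2/(4a^2b^2)$, and (\ref{eq:full}) gives $n^*\ge cL/\cI$. This completes the proof of Theorem \ref{thm:main}.

For Theorem \ref{thm:known}(ii), take $r=\frac12\min(1,\sqrt{c_0}\,ab\eta)$, so that (\ref{eq:full}) fails. If an estimator had largest error below $r/2$ with probability at least $1-\alpha$ in all of these models, thresholding it at $r/2$ would be $r$-accurate. This is a contradiction. \qed

\section{Proof of Theorem \ref{thm:unbounded}}\label{app:unbounded}

For $x_1,x_2\ge0$, let $\pi(\rho)=\PP_\rho(Z_1<-x_1,Z_2<-x_2)$. By (\ref{eq:basic}), $\pi'(\rho)=\phi_\rho(x_1,x_2)>0$.

\subsection{Upper bound}

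Let $|\sigma_{k\ell}|\ge r$, so that the correlation $\rho$ of $X_k$ and $Y_\ell$ satisfies $|\rho|\ge r$. The test is invariant under reflection of either variable. So we may assume that the standardized means satisfy $0\le x_1\le a$ and $0\le x_2\le b$.

For the function $1_{\{y<0\}}$, we have $\lambda=\Phi(-x_1)$ and $\theta_-=\pi(\rho)/\lambda$. The unconditional probability $\pi(0)/\lambda$ lies between $\theta_-$ and $\theta_+$. Hence
$$
\cK_{k\ell}\ge\big\{\sqrt{\pi(\rho)}-\sqrt{\pi(0)}\big\}^2.
$$
Since $\pi$ is increasing, it suffices to bound the right side at $|\rho|=r_0=\min\{r,1/(2ab)\}$. For $|\tau|\le r_0$, the formula for the density gives $\phi_\tau(x_1,x_2)\asymp\phi(x_1)\phi(x_2)$. So by (\ref{eq:basic}),
$$
|\pi(\pm r_0)-\pi(0)|\asymp r_0\,\phi(x_1)\phi(x_2)\le C\pi(0).
$$
Applying (\ref{eq:J}) with $a$ and with $b$, we get $\cK_{k\ell}\ge c\,r_0^2J(x_1)J(x_2)\ge c\,\cI_\infty$. Lemma \ref{lem:sign} gives (i).

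\subsection{Lower bound}

Consider the model in which all $X_k\sim N(a,1)$ and $Y_\ell\sim N(b,1)$ are independent, and the $pq$ models in which a single pair $(X_k,Y_\ell)$ has correlation $-r$. Let the errors be i.i.d.\ copies of $\delta=\exp(TG-T^2/2)$ with $G\sim N(0,1)$, so that $\E\delta=1$.

For $x\ne0$, the total variation distance between the laws of $\delta x$ and $\delta\,{\rm sign}(x)$ is at most $|\log|x||/T$. The logarithm of the absolute value of a normal variable is integrable. So for $T$ large enough, replacing all data by their signs changes the law of the whole observed sample by at most $\alpha$ in total variation, in each of these models. After this replacement, an $r$-accurate procedure is still correct with probability at least $1-2\alpha$.

By data processing, Lemma \ref{lem:fano} applies with $\kappa$ equal to the $\chi^2$ divergence between the two laws of the signs of $(X_k,Y_\ell)$. With $(x_1,x_2)=(a,b)$,
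$$
\kappa=\frac{\{\pi(0)-\pi(-r)\}^2}{\Phi(a)\Phi(-a)\Phi(b)\Phi(-b)}\le\frac{4\{\pi(0)-\pi(-r)\}^2}{\pi(0)}.
$$
For $0\le\tau\le1/2$, we have $\phi_{-\tau}(a,b)\le2\phi(a)\phi(b)\le8ab\,\pi(0)$ by (\ref{eq:basic}). Hence
$$
0\le\pi(0)-\pi(-r)\le\pi(0)\min(1,8abr),
$$
and $\kappa\le C\cI_\infty$. Lemma \ref{lem:fano} gives $n\ge L/(3C\cI_\infty)$, which proves (ii). \qed

\end{document}
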